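# Conditional autocorrelation functions and their spectral characterisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pączek, Jelito, Pitera and Wyłomańska (2024) introduced the conditional autocorrelation function (CACF), a robust counterpart of the autocorrelation function in which both observations are restricted to the window between the $p$th and $q$th quantiles. In this paper we ask which sequences are CACFs, that is, what replaces the Herglotz theorem. For time series with absolutely continuous spectrum, we show that a sequence in $(-1,1)$ is a CACF if and only if it has a signed spectral density $f$ with $f^-\le g*f^+$ for some integrable $g$. The marginal distribution may be prescribed. We also find the exact critical value of $q-p$ up to which the long-lag behaviour of a given sequence can occur. Finally, for every quantile split, we show that all summable sequences in $(-1,1)$ are CACFs and that some Gaussian autoregression has a CACF which is not positive definite.

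## 1. Introduction

Much of classical time series analysis rests on the Herglotz theorem: autocorrelation functions (ACFs) are exactly the normalised positive definite sequences, or equivalently the Fourier coefficients of symmetric probability measures. This is why spectra are non-negative and why the Yule–Walker equations return a stationary model, see Brockwell and Davis (1991).

The ACF is sensitive to outliers and may not exist for heavy-tailed data, so many robust alternatives have been proposed, see Dürre et al. (2015). One of them is the correlation conditioned on a quantile set. Jaworski et al. (2024) and Tarłowski (2024) showed that such correlations characterise independence. Pączek et al. (2024) used them to define the CACF, studied its estimation, and proposed it as a substitute for the ACF in serial dependence analysis.

Related quantities are known in spatial statistics as mark covariance and mark correlation functions. They need not be positive definite, see Wälder and Stoyan (1996), and Schlather (2001) showed that arbitrary compactly supported functions occur as second-order characteristics of marked point processes. Ballani et al. (2012) gave further counterexamples for random sets of positive volume. They also proved that positive definiteness is preserved when a centred Gaussian field is restricted to $[0,\infty)$.

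In this paper we determine what remains of the Herglotz theorem after quantile conditioning. Theorem 9 gives a necessary and sufficient condition: the spectral density may be negative, but its negative part must be dominated by a convolution of its positive part. Theorem 8 identifies the role of the trimming level. It shows that the critical width $q-p$ is $1/\Gamma(f)$, where, for bounded $f$, the number $\Gamma(f)$ is the gap between the Lebesgue integral and the essential lower Riemann integral of $f$. Neither constraint is visible for compactly supported sequences, and to our knowledge neither appears in the literature.

From a practical perspective, the results show which ACF-based reasoning carries over to the CACF. The strongest long-memory component must still have positive spectral mass. On the other hand, the Yule–Walker method may return an explosive model even for Gaussian data. In fact, the positive result of Ballani et al. (2012) fails for every bounded window, however wide.

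The paper is organised as follows. Section 2 sets up the notation. In Section 3 we derive the spectral constraint on a CACF. In Section 4 we construct time series with prescribed CACFs and prove the main theorems. In Section 5 we consider long-memory and Gaussian models.

## 2. Preliminaries

By a time series we mean a strictly stationary real sequence $\{X_t\}_{t\in\mathbb Z}$ whose marginal distribution function $F$ is continuous and invertible, with inverse $Q$. Given a quantile split $0<p<q<1$, we set
$$I:=[Q(p),Q(q)],\qquad A:=I\times I,\qquad w:=q-p.$$
The CACF is the even sequence
$$\rho_A(h):=\operatorname{Cor}\big(X_0,X_h\mid (X_0,X_h)\in A\big),\qquad h\in\mathbb Z,$$
defined whenever the conditioning event has positive probability.

Let $M_t:=1_I(X_t)$ and $Y_t:=M_t\,\ell(X_t)$, where $\ell$ is any increasing affine map. We say that time $t$ is *retained* if $M_t=1$. Put
$$m(h):=\mathbb E[M_0M_h],\quad a(h):=\mathbb E[Y_0M_h],\quad b(h):=\mathbb E[Y_0^2M_h],\quad c(h):=\mathbb E[Y_0Y_h].$$
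Then
$$\rho_A(h)=\frac{K(h)}{\sqrt{D(h)D(-h)}},\qquad K(h):=m(h)c(h)-a(h)a(-h),\quad D(h):=m(h)b(h)-a(h)^2.\tag{1}$$
In all our constructions $a\equiv0$, so that $\rho_A(h)=c(h)/\sqrt{b(h)b(-h)}$.

Integrals, norms and convolutions on the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ refer to the normalised Lebesgue measure, and inequalities between functions hold almost everywhere. We write $\hat g(h):=\int e^{ih\omega}g(\omega)\,d\omega$ and $f^\pm:=\max(\pm f,0)$. Recall that the convolution of an integrable function with a bounded one is continuous. For sequences, $x\doteq y$ means that $x(h)=y(h)$ for all sufficiently large $|h|$.

Let $\mathcal W$ be the Banach algebra of real sequences of the form $\hat g$, $g\in L^1(\mathbb T)$, with norm $\|g\|_1$. Finitely supported sequences are dense in $\mathcal W$. Hence, by changing finitely many terms, we can make the norm of any element arbitrarily small, preserving evenness if needed. Substituting into a power series then gives the following standard fact.

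**(W)** If $x\in z_0+\mathcal W$ and $\Phi$ is real-analytic near $z_0$, then $\Phi\circ x\doteq y$ for some $y\in\Phi(z_0)+\mathcal W$.

A time series has *absolutely continuous spectrum* if $\{\Phi(X_t)\}$ has a spectral density for every bounded measurable $\Phi$. The cross-covariances of such transforms then belong to $\mathcal W$. A *Bernoulli shift* is a process of the form $\Phi((U_{t+j})_{j\in\mathbb Z})$ with $\{U_t\}$ i.i.d. Bernoulli shifts are mixing and have absolutely continuous spectrum, see Walters (1982). They include Gaussian series with a spectral density, linear and GARCH processes, and the noise-corrupted models of Pączek et al. (2024).

We use "positive definite" in the weak sense. The following result of Rudin (1959) is needed in Section 5.

**Theorem 1.** *Let $\psi\colon(-1,1)\to\mathbb R$ be such that $\psi\circ u$ is positive definite for every positive definite $u\colon\mathbb Z\to(-1,1)$. Then $\psi(z)=\sum_{n\ge0}c_nz^n$ on $(-1,1)$, with all $c_n\ge0$.*

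**Remark 2** (Recovering a time series from $(M,Y)$). Let $\{(M_t,Y_t)\}$ be a Bernoulli shift with $M_t\in\{0,1\}$, $Y_t=M_tY_t$ and $\mathbb E[M_0]=w$. Assume that the law $\nu$ of $Y_0$ given $M_0=1$ is atomless and that its support is a compact interval. Set $X_t:=Y_t$ at retained times. At the remaining times, draw i.i.d. values from a density that is positive exactly outside this interval and has mass $p/(1-w)$ below it. Then $\{X_t\}$ is a Bernoulli shift with CACF (1). If $\nu$ is an increasing affine image of a given $F$ conditioned on $I$, we can obtain the marginal $F$ by rescaling and drawing the remaining values from $F$ conditioned on $I^c$.

## 3. Spectral constraints on conditional autocorrelations

In this section we show what every CACF must satisfy. For a real even $f\in L^1(\mathbb T)$, define
$$\Gamma(f):=\inf\big\{\|k\|_1:\ k=f+g*f^++\varphi\ge0,\ \ g\in L^1(\mathbb T),\ \varphi\in C(\mathbb T)\big\},\tag{2}$$
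where $g$ and $\varphi$ are real and $\inf\emptyset=\infty$. If $\int f=1$, then $\Gamma(f)<\infty$ if and only if
$$f^-\le g*f^+\quad\text{for some real } g\in L^1(\mathbb T).\tag{H}$$
Indeed, (H) gives $f+g*f^+\ge0$. Conversely, any $k$ in (2) gives $f^-\le(|g|+\|\varphi\|_\infty)*f^+$, because $\int f^+\ge1$.

**Remark 3** (Computing $\Gamma$). If $f$ is bounded, then $g*f^+$ is continuous, so
$$\Gamma(f)=\textstyle\int f-\sup\{\int\varphi:\ \varphi\in C(\mathbb T),\ \varphi\le f\}.\tag{3}$$

If $f$ satisfies (H) and is continuous almost everywhere, then $\Gamma(f)=0$. To see this, let $g_T:=(g-T)^+$ and $C:=T\|f^+\|_1$. Then $f+g_T*f^+\ge\max(f,-C)$, and the right-hand side is almost everywhere an increasing limit of continuous functions. Thus $\Gamma(f)\le\|g_T\|_1\|f^+\|_1$, which tends to $0$ as $T\to\infty$.

We first give a multiplicative description of $\Gamma$.

**Lemma 4.** *The number $\Gamma(f)$ is the infimum of $\|k\|_1$ over all even integrable $k\ge0$ such that $\hat f\doteq\hat k\,e$ for some even $e\in1+\mathcal W$.*

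*Proof.* Let $0<\epsilon<1/2$. First, suppose that $\hat f\doteq\hat k(1+\hat g)$ with $g$ real and even. We may assume that $\|g\|_1\le\epsilon$. Then $f=k+g*k+P$ for a trigonometric polynomial $P$ with $\|P\|_1\le\|f\|_1+2\|k\|_1$. Let $G:=\sum_{n\ge1}|g|^{*n}$, so that $\|G\|_1\le2\epsilon$. Iterating the inequality $k\le f^++|P|+|g|*k$, we get $|g|*k\le G*(f^++|P|)$. Hence
$$f+G*f^++(G*|P|-P)=k+g*k+G*(f^++|P|)\ge0.$$
This function is admissible in (2) and has integral $\|k\|_1+O(\epsilon)$. Thus $\Gamma(f)\le\|k\|_1$.

Second, let $k=f+g*f^++\varphi\ge0$. By symmetrising, we may take $g$ and $\varphi$ even. By moving a bounded part of $g$ into $\varphi$, we may assume that $\|g\|_1\le\epsilon$. Replacing $g$ by $|g|$, which increases $\|k\|_1$ by $O(\epsilon)$, we may also assume that $g\ge0$.

Define $G$ as before and let $f_1:=\min(f^-,\|\varphi\|_\infty)$. Then $f^--f_1\le g*f^+$, so
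$$G*(f+f_1)\ge(G-G*g)*f^+=g*f^+.$$
Since $G*f_1$ is continuous, there is an even trigonometric polynomial $P$ with $0\le P-\varphi-G*f_1\le\epsilon$. The function $k':=f+G*f+P$ satisfies $k'\ge k$ and $\|k'\|_1\le\|k\|_1+2\epsilon\|f\|_1+\epsilon$. As $1+\hat G=1/(1-\hat g)$, we have $\hat f\doteq\hat k'(1-\hat g)$, which concludes the proof. ∎

**Theorem 5.** *Let $\{X_t\}$ have absolutely continuous spectrum, and let $r$ be a real even sequence with $r\doteq\rho_A$. Then $r=\hat f$ for a real even $f\in L^1(\mathbb T)$, and*
$$(q-p)\,\Gamma(f)\le1.$$

*Proof.* Choose $\ell$ so that $\mathbb E[Y_0]=0$ and $\mathbb E[Y_0^2]=w$. Then $m=w^2+\hat k_M$, $c=\hat k_Y$ and $a=\hat\alpha$, where $k_M,k_Y\ge0$ are spectral densities and the cross-spectral density satisfies $|\alpha|^2\le k_Mk_Y$. Also $b\in w^2+\mathcal W$, so $D\in w^4+\mathcal W$. By (1) and (W), we get $r\doteq w^{-4}Ke$ for an even $e\in1+\mathcal W$. In particular $r\in\mathcal W$.

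The sequence $K$ has the density $w^2k_Y+k_0$, where
$$k_0(\omega):=(k_M*k_Y-\alpha*\bar\alpha)(\omega)=\int H(s,\omega-s)\,ds,$$
$$H(s,t):=\tfrac12\big(k_M(s)k_Y(t)+k_Y(s)k_M(t)\big)-\operatorname{Re}\big(\alpha(s)\overline{\alpha(t)}\big).$$
The inequality of arithmetic and geometric means gives $H\ge0$.

Restrict the integral to those $s$ for which both $s$ and $\omega-s$ lie in $\{k_M+k_Y\le T\}$. The result is a combination of convolutions of bounded functions, so it is continuous in $\omega$. It is also even, and it increases to $k_0$ as $T\to\infty$. Hence, for any $\epsilon>0$, there is an even trigonometric polynomial $P\le k_0$ with $\int(k_0-P)<\epsilon$.

Now $k:=w^{-4}(w^2k_Y+k_0-P)$ is even and non-negative, and $r\doteq\hat ke$. Since $\|k_Y\|_1=w$, we have $\|k\|_1\le w^{-1}+\epsilon w^{-4}$. Lemma 4 concludes the proof. ∎

## 4. Time series with prescribed conditional autocorrelations

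In this section we prove the converse statements. We need two lemmas, which control the numerator and the denominator in (1), respectively.

The first says that essentially any spectrum can be carried by a bounded process that is almost always zero, at almost no cost in variance. To obtain boundedness we use imaginary Riesz products, a device familiar from lacunary series and the Grothendieck inequality, see Blei (2014).

**Lemma 6.** *Let $k\ge0$ be even and integrable, and let $\epsilon\in(0,1)$. There is a bounded Bernoulli shift $\{S_t\}$, equal in law to $\{-S_t\}$, such that $S_0$ has no atoms other than $0$ and*
$$\mathbb P[S_0\ne0]<\epsilon,\qquad \mathbb E[S_0^2]<\|k\|_1+\epsilon,\qquad \mathbb E[S_0S_h]\doteq\hat k(h)e_1(h)$$
*for some even $e_1\in1+\mathcal W$.*

*Proof.* All sources of randomness introduced below are independent.

*Step 1: the unbounded part of $k$.* Let $k_1:=(k-T)^+$ and $\kappa:=\|k_1\|_1$. Let $\{\zeta_t\}$ be centred Gaussian with spectral density $k_1$. The bounded process $Z_t:=e^{\kappa/2}\sin\zeta_t$ has autocovariance
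$$\sinh\hat k_1=\hat k_1(1+\hat g),\qquad g:=\sum_{n\ge1}\frac{k_1^{*2n}}{(2n+1)!}\ge0.$$
Both $\mathbb E[Z_0^2]$ and $\|g\|_1$ tend to $0$ as $T\to\infty$.

*Step 2: the bounded part of $k$.* The function $k_2:=\min(k,T)+g*\min(k,T)$ is bounded. Let $(x_j)$ be the Fourier coefficients of $\sqrt{k_2}$, and let $y_j:=x_j1_{\{|j|>N\}}$, with $N$ so large that $\|y\|_2^2\le1/2$. Let $\xi_t$ be i.i.d., equal to $\pm\delta^{-1/2}$ with probability $\delta/2$ each and to $0$ otherwise. Set
$$L_t:=\sum_{|j|\le N}x_j\xi_{t-j},\qquad R_t:=\operatorname{Im}\prod_{j\in\mathbb Z}(1+iy_j\xi_{t-j}).$$
The partial products form a martingale bounded by $\exp(\|y\|_2^2/(2\delta))$, so $R_t$ is well defined and bounded.

Products of distinct variables $\xi_t$ are orthonormal, and the linear part of $L_t+R_t$ is $\sum_jx_j\xi_{t-j}$. Hence $\mathbb E[R_0^2]\le\sinh\|y\|_2^2$, and $L+R$ has autocovariance $\hat k_2+s$, where
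$$s(h):=\tfrac12\Big(\prod_j(1+y_jy_{j+h})-\prod_j(1-y_jy_{j+h})\Big)-u(h),\qquad u(h):=\sum_jy_jy_{j+h}.$$
Taking logarithms of the products gives, uniformly in $h$,
$$s(h)=\sinh u(h)-u(h)+O\Big(\sum_jy_j^2y_{j+h}^2\Big).$$
The density $|\sum_jy_je^{ij\omega}|^2$ of $u$ is bounded, so $u\in\ell^2$. Consequently $s\in\ell^1$.

*Step 3: removing $s$.* Given $\eta>0$, choose an even $s'\doteq s$ with $s'(0)=0$ and $\|s'\|_{\ell^1}<\eta$. By the binomial series, $\eta1_{\{0\}}-s'$ has a real even convolution square root in $\ell^1$. Use it as a filter for i.i.d. symmetric signs. We get a bounded process $Z'$ with variance $\eta$ whose autocovariance equals $-s$ at large lags.

*Step 4: thinning.* Let $B_t$ be i.i.d., equal to $2/\epsilon$ with probability $\epsilon/2$ and to $0$ otherwise. Let $V_t$ be i.i.d. uniform on $[1-\eta,1+\eta]$. Define
$$S_t:=V_t\big(L_t+B_t(R_t+Z_t+Z'_t)\big).$$
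Since $\mathbb E[B_t]=\mathbb E[V_t]=1$, these factors do not affect covariances at non-zero lags. Thus
$$\mathbb E[S_0S_h]\doteq\hat k_2+\hat k_1(1+\hat g)=\hat k(1+\hat g).$$
Moreover, $\mathbb E[L_0^2]\le(1+\|g\|_1)\|k\|_1$. Choosing $T$ large, then $N$ large and $\eta$ small, makes $B_0(R_0+Z_0+Z_0')$ arbitrarily small in $L^2$, uniformly in $\delta$. This gives the variance bound. Finally, $\mathbb P[S_0\neq0]\le(2N+1)\delta+\epsilon/2<\epsilon$ for small $\delta$. The factor $V_t$ removes non-zero atoms, and the symmetry follows by changing the signs of $\zeta$, $\xi$ and $Z'$. ∎

The second lemma is the classical inversion of the arcsine law, see Van Vleck and Middleton (1966).

**Lemma 7.** *For every $x\in\mathcal W$ there is a Bernoulli shift $\{(\varepsilon_t,\varepsilon'_t)\}$ with centred $\pm1$-valued coordinates such that $\mathbb E[\varepsilon'_0\varepsilon_h]\doteq x(h)$.*

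*Proof.* By (W), we have $\sin(\pi x/2)\doteq\hat\gamma\in\mathcal W$ with $\|\gamma\|_1\le1$. Consider the matrix function with diagonal entries $|\gamma|+1-\|\gamma\|_1$ and off-diagonal entries $\gamma,\bar\gamma$. It is the spectral density of a centred real bivariate Gaussian series with unit variances and cross-correlation $\hat\gamma$. The signs of its coordinates have cross-correlation $\frac2\pi\arcsin\hat\gamma\doteq x$. ∎

We can now show that the constant in Theorem 5 is sharp for every sequence.

**Theorem 8.** *Let $f\in L^1(\mathbb T)$ be real and even, and fix a quantile split.*

1. *If $(q-p)\Gamma(f)<1$, then some Bernoulli shift satisfies $\rho_A\doteq\hat f$.*
2. *If $(q-p)\Gamma(f)>1$, then no time series with absolutely continuous spectrum does.*

*Proof.* The second part is Theorem 5. For the first, Lemma 4 gives $\hat f\doteq\hat ke$ with $\|k\|_1<1/w$. Take $S$ from Lemma 6 with $\mathbb P[S_0\ne0]<w$ and $\mathbb E[S_0^2]<1/w$. By (W), there is an even $d\in1+\mathcal W$ with $d\doteq e_1/e$, and so
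$$\hat f(h)\doteq\mathbb E[S_0S_h]/d(h).\tag{4}$$

Let $J_t:=1_{\{S_t=0\}}$, and let $(\varepsilon,\varepsilon')$ be a pair of sign processes as in Lemma 7, independent of $S$. Define
$$\lambda_t:=1-J_t+J_t(\tau+\beta\varepsilon_t),\qquad \sigma_t:=S_t^2+J_t(\tau'+\beta\varepsilon'_t).$$
Here $\tau\in(0,1)$ and $\tau'>0$ are determined by $\mathbb E[\lambda_0]=w$ and $\mathbb E[\sigma_0]=1/w$, and $0<\beta<\min(\tau,1-\tau,\tau')$. Then
$$\mathbb E[\sigma_0\lambda_h]=d_0(h)+\beta^2\,\mathbb E[J_0J_h]\,\mathbb E[\varepsilon_0'\varepsilon_h],$$
where $d_0\in1+\mathcal W$ does not depend on the choice of $(\varepsilon,\varepsilon')$. By (W), the sequence $(d-d_0)/(\beta^2\mathbb E[J_0J_h])$ agrees at large lags with an element of $\mathcal W$. Thus Lemma 7 allows us to arrange that $\mathbb E[\sigma_0\lambda_h]\doteq d(h)$.

Fix a large $C>\|S_0\|_\infty$. Given $(S,\varepsilon,\varepsilon')$, generate the pairs $(M_t,Y_t)$ independently as follows. If $S_t\ne0$, retain $t$ and set $Y_t:=S_t$. Otherwise, retain $t$ with probability $\lambda_t$, and in that case draw $Y_t$ from a symmetric density with support $[-C,C]$ and variance $\sigma_t/\lambda_t$. Only four variances occur here, so such densities exist for large $C$.

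The conditional expectations of $M_t$, $Y_t$ and $Y_t^2$ are $\lambda_t$, $S_t$ and $\sigma_t$. For $h\ne0$ we therefore have $c(h)=\mathbb E[S_0S_h]$ and $b(h)=\mathbb E[\sigma_0\lambda_h]$. Also, $a(h)=\mathbb E[S_0\lambda_h]=0$ by the symmetry of $S$. Combining (1), (4) and Remark 2, we conclude the proof. ∎

Next, we match all lags and prescribe the marginal distribution. This gives the conditional version of the Herglotz theorem.

**Theorem 9.** *Let $r$ be an even sequence with $r_0=1$ and $r_h\in(-1,1)$ for $h\ne0$. The following are equivalent.*

1. *For some quantile split, $r$ is the CACF of a time series with absolutely continuous spectrum.*
2. *We have $r=\hat f$ for some $f\in L^1(\mathbb T)$ satisfying* (H).
3. *For every $F$ with a continuous positive density and every $\epsilon>0$ there is $w_0>0$ with the following property. For each split $\epsilon\le p<q\le1-\epsilon$ with $q-p\le w_0$, some Bernoulli shift with marginal $F$ satisfies $\rho_A(h)=r_h$ for all $h$.*

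*Proof.* Clearly 3 implies 1, and 1 implies 2 by Theorem 5. Assume 2, so that $\Gamma(f)<\infty$.

*Step 1: the background process.* Since $\mathbb E|S_0|\le(\mathbb P[S_0\ne0]\,\mathbb E[S_0^2])^{1/2}$, Lemmas 4 and 6 give $S$ and $d$ satisfying (4) with $\mathbb E|S_0|\le1/12$. Put $\beta:=3/4-3\,\mathbb E|S_0|\ge1/2$ and, with sign processes independent of $S$, set
$$\lambda_t:=3|S_t|+\beta+\varepsilon_t/14,\qquad\sigma_t:=3|S_t|+\beta+\varepsilon_t'/14.$$
Both have mean $3/4$. By Lemma 7 we can arrange that
$$\mathbb E\big[(\sigma_0+\tfrac14)(\lambda_h+\tfrac14)\big]=1+9\operatorname{Cov}(|S_0|,|S_h|)+\tfrac1{196}\mathbb E[\varepsilon'_0\varepsilon_h]\doteq d(h).\tag{5}$$
Fix $N\ge1$ such that (4) and (5) hold for $|h|>N$. Neither $N$ nor the background $(S,\varepsilon,\varepsilon')$ depends on the split.

*Step 2: the law inside the window.* Let $\nu$ be the law $F$ conditioned on $I$ and standardised to mean $0$ and variance $1$. As $w\to0$, the ratio of the largest to the smallest value of $F'$ on $I$ tends to $1$, uniformly over the splits considered. Hence the quantile function of $\nu$ converges uniformly to that of the uniform law on $[-\sqrt3,\sqrt3]$. This has two consequences.

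First, mixtures of the comonotone and countermonotone couplings of $\nu$ with itself attain every correlation in $[-1+o(1),1]$.

Second, let $\chi_1,\chi_2$ be the polynomials of degree at most two with $\int y^j\chi_i(y)\,\nu(dy)=1_{\{i=j\}}$ for $j=0,1,2$. They converge to $y$ and $\frac54(y^2-1)$, so for small $w$ both are bounded by $3$ on the support of $\nu$. Since $\lambda_t\ge3|S_t|+3/7$ and $|\sigma_t-\lambda_t|\le1/7$, the random measure
$$\nu_t:=\big(\lambda_t+S_t\chi_1+(\sigma_t-\lambda_t)\chi_2\big)\,\nu$$
is non-negative. Its moments of order $0,1,2$ are $\lambda_t,S_t,\sigma_t$, and $\mathbb E[\nu_t]=\frac34\nu$.

*Step 3: sparse pairs.* Define $\delta$ by $1-(1-\delta)^{2N}=w/4$, so that $\delta$ is of order $w$. Independently of each other and of the background, declare the edges $\{t,t+h\}$, $1\le h\le N$, open with probability $\delta$. Each edge of length $h$ carries its own independent pair of marks, one for each endpoint, with marginals $\nu$ and correlation $\theta_h$ to be chosen.

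Call a time *covered* if it belongs to an open edge. This has probability $w/4$. A covered time is retained, selects one of its open edges uniformly at random, and takes its mark on that edge as $Y_t$. Given the background and the graph, each uncovered time is independently retained with a value in $dy$ with probability $\frac{w}{1-w/4}\nu_t(dy)$. This is possible for small $w$, since $\lambda_t$ is bounded. Thus
$$\mathbb P[M_t=1,\ Y_t\in dy\mid S,\varepsilon,\varepsilon']=w\big(\tfrac14\nu+\nu_t\big)(dy).\tag{6}$$
The expectation of (6) is $w\,\nu(dy)$, so Remark 2 gives a Bernoulli shift with marginal $F$. Also $a\equiv0$, because the marks are centred and independent of $\{M_t\}$, while the contribution of an uncovered time is odd in $S$.

*Step 4: computing the CACF.* For $|h|>N$, the times $0$ and $h$ share no edge, so $(M_0,Y_0)$ and $(M_h,Y_h)$ are independent given the background. By (5) and (6), we get $c(h)=w^2\mathbb E[S_0S_h]$ and $b(h)=w^2d(h)$. Hence $\rho_A(h)=r_h$ by (4).

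For $1\le h\le N$, let $E_h$ be the event that $\{0,h\}$ is open and selected by both endpoints. Then $\mathbb P[E_h]=\delta+O(\delta^2)$. The probability that this edge is closed and both times are retained is $O(\delta^2)$. Outside $E_h$, a covered endpoint contributes nothing to $c(h)$, since its mark is centred and independent of the other value. Therefore
$$b(\pm h)=\delta+O(\delta^2),\qquad c(h)=\theta_h\mathbb P[E_h]+O(\delta^2),$$
and the remainders do not depend on $\theta_1,\dots,\theta_N$. The equation $\rho_A(h)=r_h$ is thus linear in $\theta_h$, with solution $\theta_h=r_h+O(\delta)$. Since $|r_h|<1$, these $N$ correlations are attainable for small $w$ by Step 2, which concludes the proof. ∎

For summable sequences we can match all lags with any split, if the marginal is left free. This is the analogue of the result of Schlather (2001), but the support may be infinite and the retained times may have density arbitrarily close to one.

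**Theorem 10.** *Let $r_h\in(-1,1)$, $h\ge1$, satisfy $\sum_h|r_h|<\infty$. Then, for every quantile split, some Bernoulli shift satisfies $\rho_A(h)=r_h$ for all $h\ge1$.*

*Proof.* Choose $N\ge1$ with $3\sum_{h>N}|r_h|<1$. Let $t_h:=3|r_h|$ for $h>N$, and choose $t_1,\dots,t_N>0$ so that $\sum_{h\ge1}t_h=1$. Open each edge of length $h\ge1$ with probability $\delta t_h$. Treat covered times as in Step 3 above, with marks uniform on $[-\sqrt3,\sqrt3]$ and correlations $\theta_h\in[-1,1]$. A time is covered with probability at most $2\delta$.

An uncovered time within distance $N$ of a covered one is not retained. Each remaining time is retained independently with a fixed probability, and receives a value uniform on $[-\delta,\delta]$. For small $\delta$, this probability can be chosen so that $\mathbb E[M_0]=w$, and then $b(h)>0$ for all $h$.

We have $a\equiv0$ and $c(h)=\theta_h\mathbb P[E_h]$, where $\mathbb P[E_h]\ge\delta t_h(1-4\delta)$. The sequence $b$ does not depend on the $\theta_h$, and $b(\pm h)\le2\delta+\delta^2$. For $h\le N$, a retained time at distance $h$ from a covered time is itself covered, so $b(\pm h)\le\delta t_h+5\delta^2$.

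Set $\theta_h:=r_h\sqrt{b(h)b(-h)}/\mathbb P[E_h]$, with $\theta_h:=0$ if $r_h=0$. Then $|\theta_h|\le|r_h|+O(\delta)$ for $h\le N$, and $|\theta_h|\le(2+\delta)/(3-12\delta)$ for $h>N$. For small $\delta$ all these numbers lie in $[-1,1]$, and Remark 2 concludes the proof. ∎

**Remark 11** (Scope of the results). We do not decide the boundary case $(q-p)\Gamma(f)=1$ in Theorem 8, and we do not treat singular spectra. Matching all lags of a non-summable sequence with a fixed wide window involves further obstructions. Example 13 exhibits one, but we do not classify them.

## 5. Applications to time series models

In this section we first apply the criteria to slowly decaying sequences, and then turn to Gaussian autoregressions. In Section 5.1 all time series are assumed to have absolutely continuous spectrum.

### 5.1. Long memory and irregular spectra

**Example 12** (Spectral poles). Let $0<x<1$. By Theorem 10, the sequence $r_h=-xh^{-s}$, $h\ge1$, is a CACF for every split when $s>1$. For $s=1$ it is not a CACF for any split. Indeed, $f(\omega)=1+2x\log|2\sin(\omega/2)|$ is bounded above but not below, so (H) fails.

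A negative pole may nevertheless occur if there is a stronger positive one. Let
$$r_h=xh^{-s}-y(-1)^hh^{-t},\qquad h\ge1,$$
where $x,y>0$, $x+y<1$ and $s,t\in(0,1)$. By the classical asymptotics of cosine series (Zygmund 1959, Chapter V),
$$f(\omega)=C_1|\omega|^{s-1}-C_2(\pi-|\omega|)^{t-1}+O(1),\qquad|\omega|<\pi,$$
with $C_1,C_2>0$. So $r$ is never an ACF. We claim that it is a CACF if and only if $s<t$.

If $s<t$, then (H) holds with $g(\omega)=C(\pi-|\omega|)^{t-s-1}$ for large $C$. Indeed, at a small distance $\eta$ from $\pi$, the part of $f^+$ on $[-\eta,\eta]$ contributes to $g*f^+$ at least a constant multiple of $C\eta^{t-1}$.

Conversely, assume (H) and split $g$ into a bounded part and a part of norm at most $\epsilon$. For every arc $J$ we get
$$\int_Jf^-\le\epsilon\sup_{|J'|=|J|}\int_{J'}f^++C_\epsilon|J|.$$
For arcs shrinking to $\pi$ this gives $|J|^t=o(|J|^s)$, so $s<t$.

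**Example 13** (The role of the window width). Let $E\subset\mathbb T$ be symmetric, closed and nowhere dense, with normalised measure $|E|>0$. For $T>1$, let $f:=1-T+T1_E/|E|$. Any continuous $\varphi\le f$ satisfies $\varphi\le1-T$, so (3) gives $\Gamma(f)=T$. By Theorem 8, the tail of $\hat f$ occurs for $q-p<1/T$ and does not occur for $q-p>1/T$. Note that $\sup_{h\ne0}|\hat f(h)|\to0$ as $|E|\to1$. Thus uniformly small correlations may require an arbitrarily narrow window.

The exceptional lags in Theorem 8 cannot be avoided either. Let $f(\omega):=1+\frac32\operatorname{sgn}\cos\omega$, so that $r_h=3\sin(\pi h/2)/(\pi h)$ for $h\neq0$ and $\Gamma(f)=0$. Suppose that $\rho_A=r$ at all lags. In the notation of the proof of Theorem 5, we have $w^{-4}K=r(1+\hat g)$ for a real even $g\in L^1(\mathbb T)$. Moreover, $K(0)=w^2$ and $K$ has a non-negative density. Hence
$$w^{-2}+(f-1)+g*(f-1)\ge0.$$
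The last term is continuous and even, and it changes sign under a shift by $\pi$. It therefore vanishes at $\pi/2$, which forces $w^2\le2/3$.

### 5.2. Gaussian autoregressive models

The series in Section 4 are purpose-built. We now show that positive definiteness also fails for standard models, in contrast with the half-line case of Ballani et al. (2012).

**Theorem 14.** *For every quantile split $0<p<q<1$ there is a causal Gaussian autoregressive process whose CACF is not positive definite.*

*Proof.* Let $I=[x_1,x_2]$ be the standard normal quantile window. Let $\psi(z)$ be the conditional correlation on $I^2$ of a standard bivariate normal vector with correlation $z$. Suppose that the theorem fails.

*Step 1: $\psi$ has non-negative Taylor coefficients.* Let $u\colon\mathbb Z\to(-1,1)$ be periodic and positive definite. Replacing $u(0)$ by $1$ gives a strictly positive definite sequence. Each of its initial segments agrees with the ACF of a causal Gaussian autoregression, by the Yule–Walker construction. Hence $\psi\circ u+(1-\psi(u(0)))1_{\{0\}}$ is positive definite. The atomic part of its spectral measure represents $\psi\circ u$, so $\psi\circ u$ is positive definite too.

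Discretising the spectral measure and using the continuity of $\psi$, we extend this to all positive definite $u\colon\mathbb Z\to(-1,1)$. By Theorem 1, $\psi(z)=\sum c_nz^n$ with $c_n\ge0$.

*Step 2: complex correlations.* The density
$$\phi_z(x,y)=\frac{1}{2\pi\sqrt{1-z^2}}\exp\Big(-\frac{(x-y)^2}{4(1-z)}-\frac{(x+y)^2}{4(1+z)}\Big)$$
is holomorphic for $|z|<1$, where it satisfies $|\phi_z|\le|1-z^2|^{-1/2}$. All estimates below refer to $z\to1$ within the unit disc.

For a polynomial $G$, let $L_G(z):=\iint_{I^2}G\phi_z$. The identity $\partial_z\phi_z=\partial_x\partial_y\phi_z$ of Plackett (1954) and integration by parts give $L_G'=O(|1-z|^{-1/2})$. In particular $L_G$ has a limit at $1$, and $L_1\to w$. Set
$$U:=L_{(x-y)^2/2},\qquad V:=L_{x^2}-L_x^2/L_1.$$
Then $U\to0$, $V'=O(|1-z|^{-1/2})$, and $V\to wv$, where $v>0$ is the variance of the normal law conditioned on $I$. For real $z$, exchangeability gives
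$$U=(1-\psi)V.\tag{7}$$
For $U$, the integration by parts reads
$$U'=-L_1-(x_2-x_1)^2\phi_z(x_1,x_2)+2\int_I\big[(x-x_1)\phi_z(x,x_1)+(x_2-x)\phi_z(x,x_2)\big]dx.\tag{8}$$
Since $(x-y)\phi_z=-(1-z^2)\partial_x\phi_z-(1-z)y\phi_z$, the last integral is $O(|1-z|^{1/2})$.

*Step 3: the contradiction.* For real $z\uparrow1$ we have $\phi_z(x_1,x_2)\to0$, so $U'\to-w$. By (7), $(1-\psi(z))/(1-z)\to1/v$. Thus $\sum c_n=1$ and $\sum nc_n=1/v$. It follows that $|\psi'(z)|\le1/v$ and $|1-\psi(z)|\le|1-z|/v$ on the whole disc.

Identity (7) extends analytically to the part of the disc near $1$, and differentiating it gives $U'=O(1)$. By (8), $\phi_z(x_1,x_2)$ is then bounded there. Now let $z=1-(1+it)^{-1}$, which lies in the disc and tends to $1$ as $t\to\infty$. On this curve $\operatorname{Re}\frac1{1-z}=1$, so $|\phi_z(x_1,x_2)|$ grows like a positive multiple of $\sqrt t$. This contradiction concludes the proof. ∎

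**Example 15** (Yule–Walker equations with symmetric trimming). For $q=1-p$, order two is enough. Let $I=[-s,s]$, $\kappa:=e^{-s^2/2}/\pi$ and $z=\cos\theta$. As $\theta\downarrow0$, Plackett's identity and (8) give
$$L_1=w-\kappa\theta+o(\theta),\qquad V=wv-\kappa s^2\theta+o(\theta),\qquad U=\tfrac12w\theta^2-\kappa\theta^3+o(\theta^3).$$
Hence $1-\psi(\cos\theta)=\frac{\theta^2}{2v}(1+\gamma\theta+o(\theta))$, where $\gamma:=\frac\kappa w(\frac{s^2}v-2)$. We have $\gamma>0$ because $v\le s^2/3$. For ordinary autocorrelations $\cos\theta$ and $\cos2\theta$, the second Yule–Walker coefficient computed from the CACF is therefore
$$\frac{\rho_A(2)-\rho_A(1)^2}{1-\rho_A(1)^2}=-1-2\gamma\theta+o(\theta).$$
This is below $-1$ for small $\theta$. By continuity, the same holds for causal Gaussian AR(2) processes with roots close enough to $e^{\pm i\theta}$. The fitted recursion is then explosive even without sampling error, for instance with the split $(0.01,0.99)$.
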